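\documentclass[10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round,sort]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[compact]{titlesec}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Qstruct}{\mathcal{Q}_{\mathrm{struct}}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Aff}{\mathrm{Aff}}

\title{Certifying Within-Vector Rank Normalization\\
with a Single Nonlinear Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which monotone rescalings can certify that an operator is close to a
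within-vector rank normalizer. Fix a continuous strictly increasing map $\varphi$.
Suppose that an operator on tie-free vectors in $\R^d$, $d \ge 3$, changes by at
most $\varepsilon$ under $\varphi$, composed on either side with any increasing
affine maps. If $\varphi$ is not quasisymmetric, the operator is uniformly within
$16(d-2)\varepsilon$ of a function of the ranks, and within $2(d-2)\varepsilon$
when $\varphi$ is onto. No regularity of the operator is needed, and the linear
dependence on $d$ is optimal. If $\varphi$ is quasisymmetric, there are smooth
ranking relaxations with arbitrarily small $\varepsilon$ that stay a fixed distance
from every function of the ranks. Thus $\tanh$, $\exp$ and softplus each certify
approximate monotone invariance, while $t^3$ and a leaky ReLU do not.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A vector of scores is often meaningful only through the order of its coordinates.
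An operator that normalizes such a vector should then be unaffected by every
strictly increasing rescaling. This is an infinite-dimensional family of
constraints. An invariance check or a data augmentation scheme typically uses a few
standard maps, and enforces them only approximately.

\citet{Kim2025} takes monotone invariance as the first of three admissibility
axioms. He identifies the admissible operators with functions of the ranks and
shows that differentiable sorting
relaxations~\citep{Blondel2020,Cuturi2019,Prillo2020} fail the axioms. His witness
against monotone invariance is a dilation $t \mapsto Mt$. That witness disappears
once the input is standardized, although the resulting operator still depends on
gaps. We ask which witnesses cannot be evaded. For which maps $\varphi$ does
approximate invariance under $\varphi$ and the affine maps force an operator to be
approximately admissible?

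We measure this by a certification constant (\S\ref{sec:setup}). We construct
smooth ranking relaxations that evade every quasisymmetric map
(Proposition~\ref{prop:qs}), and give lower bounds on the constant that are linear
in $d$ (Proposition~\ref{prop:lower}). Our main result is that quasisymmetry is the
only obstruction: the constant is either infinite or at most $16(d-2)$
(Theorem~\ref{thm:main}). It rests on a statement about maps of the line. Any
non-quasisymmetric $\varphi$, interleaved with affine maps, carries any increasing
$d$-tuple to any other with $O(d)$ applications of $\varphi^{\pm1}$
(Theorem~\ref{thm:radius}).

The closest classical results concern exact invariance under groups. In
measurement theory, homogeneous and finitely unique scales have at most affine
symmetry~\citep{Alper1987,Narens1981}. \citet{Whittaker1967} shows that a
homeomorphism group properly containing the affine group of the line is
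$3$-transitive, and $d$-transitive for all $d$ under further hypotheses.
\citet{Giblin2006} classify the closed transitive circle groups that contain a
nonconstant path, and deduce that the M\"obius group is maximal closed. As in their
work, we move one point at a time along paths of homeomorphisms. Transitivity
results of this kind do not bound the number of generators used, and errors
accumulate with that number. Quasisymmetry is due to \citet{Beurling1956}.
\citet{Basmajian2006} characterize it, for M\"obius-invariant families, by a
compactness property. Our argument starts from the corresponding loss of
compactness. We know of no earlier work relating quasisymmetry to the stability of
monotone invariance.

Recent work on narrow neural networks studies compositions of one activation with
affine maps. Width-one leaky ReLU networks approximate monotone functions at a depth
that depends on the target~\citep{Duan2022}, and interpolate monotone data when the
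slope may vary between layers~\citep{Rochau2024}. Those constructions use the form
of the activation. Theorem~\ref{thm:radius} allows inverse layers, covers every
continuous strictly increasing activation, and decides when the depth can be made
independent of the data.

\section{Setup}
\label{sec:setup}
\paragraph{Distance to admissibility.}
Fix $d \ge 3$. An \emph{operator} is any function $Q$ from the tie-free vectors of
$\R^d$ to $[0,1]$. Batch context is treated in Remark~\ref{rem:batch}. For a scalar
map $g$ we write $gx := (g(x_1),\ldots,g(x_d))$. The rank vector has coordinates
$\rho_i(x) := \#\{j : x_j < x_i\}/(d-1)$. Condition (C1) of \citet{Kim2025} asks
that $Q(gx) = Q(x)$ for all strictly increasing $g$, and his admissible class
$\Qstruct$ consists of the operators $H \circ \rho$. The uniform distance from $Q$
to $\Qstruct$ is
\begin{equation}
  D(Q) := \inf_H \sup_x |Q(x) - H(\rho(x))|
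        = \frac12 \sup_{\rho(x) = \rho(x')} |Q(x) - Q(x')|.
  \label{eq:D}
\end{equation}
The infimum is attained by taking the midrange of $Q$ on each rank class.

\paragraph{Tests.}
A \emph{test} is a continuous strictly increasing map $\R \to \R$, not necessarily
onto. Let $\Aff$ be the group of increasing affine maps. A \emph{test family} is a
nonempty set $\Phi$ of tests closed under composition with $\Aff$ on both sides. A
single test generates the family $[\varphi] := \Aff \circ \varphi \circ \Aff$.

\begin{definition}[Certification constant]
The \emph{violation} of $Q$ on $\Phi$ is
\begin{equation}
  V_\Phi(Q) := \sup_{g \in \Phi}\, \sup_x |Q(gx) - Q(x)|.
\end{equation}
The \emph{certification constant} $K_d(\Phi)$ is the least $K$ such that
$D(Q) \le K\,V_\Phi(Q)$ for every operator $Q$. It is $\infty$ if there is no
such $K$.
\end{definition}

If $Q$ is affine invariant, for instance because it standardizes its input, then
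$V_{[\varphi]}(Q)$ is simply $\sup_x |Q(\varphi x) - Q(x)|$.

\paragraph{Quasisymmetry.}
A family $\Phi$ is \emph{quasisymmetric} if there is one $M < \infty$ with
\begin{equation}
  \frac1M \le \frac{g(t+h) - g(t)}{g(t) - g(t-h)} \le M
  \qquad \forall\, g \in \Phi,\ t \in \R,\ h > 0.
  \label{eq:qs}
\end{equation}
For $\Phi = [\varphi]$ this is the usual condition on $\varphi$. The maps
$\sgn(t)|t|^p$ with $p > 0$ are quasisymmetric, as is a leaky ReLU of fixed slope.
For these maps the ratio in~\eqref{eq:qs} is a positive continuous function of
$t/h$ that tends to $1$ at $\pm\infty$. Taking $t = \pm h$ with $h \to \infty$
shows that $\sinh$ and its inverse are not quasisymmetric. The same holds for every
test that is not onto, including $\exp$, softplus and $\tanh$.

\paragraph{Test distance.}
Let $X_d := \{x : x_1 < \cdots < x_d\}$. Join $x$ and $gx$ by an undirected edge for
every $x \in X_d$ and $g \in \Phi$, and let $\dist_\Phi \in [0,\infty]$ be the graph
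distance. If $\dist_\Phi(x,y) \le k$, then $|Q(x) - Q(y)| \le k\,V_\Phi(Q)$. For
$k \ge 2$,
\begin{equation}
  \dist_\Phi(x,y) \le k \quad\Longrightarrow\quad \dist_\Phi(Ax, A'y) \le k
  \qquad \forall\, A, A' \in \Aff.
  \label{eq:absorb}
\end{equation}
Indeed, $A$ and $A'$ are absorbed into the first and last edges of a walk. When
$x = y$, use the walk $x, gx, x$.

\section{Limits of Certification}
\label{sec:limits}
We first show that quasisymmetric tests can be evaded by a differentiable ranking
operator. Such tests change the double logarithm of a normalized gap by a bounded
amount, so they barely affect a kernel that varies slowly on that scale.

Fix a smooth nonincreasing $\chi$ with $\chi = 1$ on $(-\infty,0]$, $\chi = 0$ on
$[1,\infty)$ and $|\chi'| \le 2$. For $0 < \delta < 1$ and $0 < |u| \le 1$, put
\[
  \kappa_\delta(u) := \delta u
  + (1-\delta)\sgn(u)\,\chi\bigl(\delta \log\log(e/|u|)\bigr),
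  \qquad \kappa_\delta(0) := 0.
\]
For nonconstant $x \in \R^d$, define
\begin{equation}
  S^\delta_i(x) := \frac12 + \frac{1}{2(d-1)} \sum_{j=1}^d \kappa_\delta(u_{ij}),
  \qquad
  u_{ij} := \frac{x_i - x_j}{\bigl(\sum_{k<l} (x_k - x_l)^2\bigr)^{1/2}}.
\end{equation}
The kernel is odd, smooth and strictly increasing, and equals $\delta u$ near $0$.
Hence $S^\delta$ takes values in $[0,1]^d$ and is smooth at all nonconstant vectors,
ties included. It is permutation equivariant, and $S^\delta_i(x) < S^\delta_j(x)$
exactly when $x_i < x_j$. On tie-free inputs, $S^\delta \to \rho$ pointwise as
$\delta \to 0$.

\begin{proposition}
\label{prop:qs}
If $\Phi$ is quasisymmetric, then for each $i$,
\begin{equation}
  \lim_{\delta \to 0} V_\Phi(S^\delta_i) = 0,
  \qquad
  \liminf_{\delta \to 0} D(S^\delta_i) \ge \frac{d-2}{4(d-1)} \ge \frac18.
\end{equation}
In particular, $K_d(\Phi) = \infty$.
\end{proposition}

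\begin{proof}
We use the standard bisection estimate for quasisymmetric maps. Let $g \in \Phi$,
let $\theta := 1/(1+M)$, and let $J \subset I$ be compact intervals with
$2^{-k-1} < |J|/|I| \le 2^{-k}$. By~\eqref{eq:qs}, the image of a dyadic subinterval
of $I$ of generation $k$ occupies a fraction of $g(I)$ between $\theta^k$ and
$(1-\theta)^k$. The interval $J$ contains a dyadic subinterval of generation $k+2$
and is covered by at most two of generation $k$. Therefore
\[
  \theta^{k+2} \le \frac{|g(J)|}{|g(I)|} \le 2(1-\theta)^k.
\]
So $\log(e|I|/|J|)$ and $\log(e|g(I)|/|g(J)|)$ are both comparable to $k+1$, with
constants depending only on $M$.

Apply this with $I = [\min x, \max x]$ and with $J$ the interval between $x_i$ and
$x_j$. The denominator of $u_{ij}$ lies between $|I|$ and $d|I|$. Hence replacing
$x$ by $gx$ changes $\log\log(e/|u_{ij}|)$ by at most some $c = c(M,d)$. It also
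preserves the sign of $u_{ij}$. Thus $\kappa_\delta(u_{ij})$ changes by at most
$\delta + 2c\delta$, and $V_\Phi(S^\delta_i) \le (c + \frac12)\delta$.

Now fix a tie-free $x$ whose largest coordinate is $x_i$, so that
$S^\delta_i(x) \to 1$ as $\delta \to 0$. For fixed $\delta$, let the top $d-1$
coordinates tend to $x_i$ within the rank class of $x$. Then $S^\delta_i$ tends to a
value at most $\frac12 + \frac1{2(d-1)}$. The bound on $D$ follows
from~\eqref{eq:D}.
\end{proof}

Even for tests that are not quasisymmetric, a loss linear in $d$ is in general
unavoidable.

\begin{proposition}
\label{prop:lower}
\textnormal{(a)} If $\varphi$ and $\varphi^{-1}$ are locally Lipschitz, then
$K_d([\varphi]) \ge (d-2)/4$.

\noindent
\textnormal{(b)} If $\Phi$ consists of all piecewise linear tests with at most one
breakpoint, then $K_d(\Phi) = (d-2)/2$. This value is attained by an operator that
is real analytic on tie-free inputs.
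\end{proposition}

\begin{proof}
(a) Fix $x \in X_d$ and let $m := \lceil (d-2)/2 \rceil$. A point at distance $k$
from $x$ has the form $A_k \varphi^{\pm1} A_{k-1} \cdots \varphi^{\pm1} A_0 x$ with
$A_i \in \Aff$. For each choice of signs, these points form a locally Lipschitz
image of an open subset of $\R^{2k+2}$. If $k < m$, then $2k+2 < d$ and the image is
a null set. So some $y \in X_d$ has $\dist_{[\varphi]}(x,y) \ge m$. Put
$Q(z) := \min\{1, \dist_{[\varphi]}(x,z)/m\}$ on $X_d$, and $Q := 0$ elsewhere. Then
$V_{[\varphi]}(Q) \le 1/m$ and $D(Q) = 1/2$.

(b) The numbers $v_i := \log\frac{x_{i+1} - x_i}{x_i - x_{i-1}}$, for
$2 \le i \le d-1$, identify $X_d/\Aff$ with $\R^{d-2}$. A breakpoint at $x_i$ changes
$v_i$ by any prescribed amount and preserves the other coordinates. Hence the graph
has diameter at most $d-2$, and $K_d(\Phi) \le (d-2)/2$ by~\eqref{eq:D}. Conversely,
let $\sigma$ be the logistic function and put
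\[
  Q(x) := \frac{1}{d-2} \sum_{i=2}^{d-1} \sigma\bigl((-1)^i v_i\bigr)
\]
on $X_d$, extended symmetrically. A test in $\Phi$ changes at most two of the $v_i$,
and these are consecutive. The test is convex or concave, so they change in the same
direction, and the corresponding summands change in opposite directions. Thus
$V_\Phi(Q) \le 1/(d-2)$, while $D(Q) = 1/2$.
\end{proof}

\section{The Certifying Class}
\label{sec:class}
\begin{theorem}[Linear radius]
\label{thm:radius}
Let $\Phi$ be a test family that is not quasisymmetric. Then there exists
$x^* \in X_d$ such that
\begin{equation}
  \dist_\Phi(x^*, y) \le 16(d-2) \qquad \forall\, y \in X_d.
\end{equation}
If every test in $\Phi$ is onto, the bound improves to $2(d-2)$.
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:proofs}.
\end{proof}

The bound depends neither on the gaps of $y$ nor on how slowly the ratios
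in~\eqref{eq:qs} diverge. For a quasisymmetric family the graph has infinite
diameter, since a finite diameter would make $K_d(\Phi)$ finite.

\begin{theorem}[Certification dichotomy]
\label{thm:main}
Let $d \ge 3$ and let $\Phi$ be a test family. If $\Phi$ is quasisymmetric, then
$K_d(\Phi) = \infty$. Otherwise every operator satisfies
\begin{equation}
  \tfrac12 V_\Phi(Q) \le D(Q) \le 16(d-2)\,V_\Phi(Q),
  \label{eq:main}
\end{equation}
and $16$ may be replaced by $2$ if every test in $\Phi$ is onto.
\end{theorem}

\begin{proof}
The first claim is Proposition~\ref{prop:qs}. The left inequality follows
from~\eqref{eq:D}, because tests preserve ranks. Tests also commute with
permutations of the coordinates, so Theorem~\ref{thm:radius} applies in every rank
class. For a tie-free $y$, let $y^*$ be the permutation of $x^*$ with
$\rho(y^*) = \rho(y)$, and set $H(\rho(y)) := Q(y^*)$. Summing along a shortest walk
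from $y^*$ to $y$ gives the right inequality.
\end{proof}

Together with Proposition~\ref{prop:lower}(a), this gives
$K_d([\varphi]) = \Theta(d)$ for $\exp$, softplus, $\tanh$ and $\sinh$. For families
of onto tests, Proposition~\ref{prop:lower}(b) shows that the constant $2$ is within
a factor of $4$ of the best possible one, even for analytic operators.

\begin{remark}
Every non-quasisymmetric test detects differentiable ranking, with a margin that
does not vanish as the relaxation sharpens. Let $(Q_1,\ldots,Q_d)$ be permutation
equivariant and continuous at nonconstant vectors, with
$Q_d(x) - Q_2(x) \ge \gamma > 0$ for some $x \in X_d$. The two outputs agree at
$(0,1,\ldots,1)$, which is a limit of points of $X_d$. Hence
$D(Q_2) + D(Q_d) \ge \gamma/2$, and~\eqref{eq:main} gives
$\max_i V_\Phi(Q_i) \ge \gamma/(64(d-2))$. This covers relaxations that standardize
their input.
\end{remark}

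\begin{remark}
\label{rem:batch}
Batch dependence costs only an additive term. Suppose $Q(x \mid B)$ is defined for
all tie-free $x$ and all finite batches $B$. Assume that
$V_\Phi(Q(\cdot \mid B)) \le \varepsilon$ for each $B$, where $\Phi$ is not
quasisymmetric, and that $|Q(x \mid B_1) - Q(x \mid B_2)| \le \beta$ whenever both
batches contain $x$. Passing through the batch $\{y, y^*\}$ gives
\[
  \bigl|Q(y \mid B) - Q(y^* \mid \{y^*\})\bigr| \le 16(d-2)\varepsilon + 2\beta
  \qquad \text{whenever } y \in B.
\]
The operator $y \mapsto Q(y^* \mid \{y^*\})$ belongs to $\Qstruct$.
\end{remark}

\section{Discussion}
\label{sec:discussion}
Up to a factor linear in $d$, the distance to $\Qstruct$ is the violation on the
family generated by any one non-quasisymmetric map. Quasisymmetric maps give no such
control, and smooth ranking relaxations can exploit this. For example, invariance up
to a small error under affine maps, finitely many signed powers and finitely many
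leaky ReLUs does not imply approximate monotone invariance.

The violation is a supremum over all inputs, and the walks in
Theorem~\ref{thm:radius} may pass through vectors with very unequal gaps.
Average-case and finite-precision certification therefore need a separate analysis.
We have not determined the best absolute constant in~\eqref{eq:main}. The operator
in Proposition~\ref{prop:lower}(a) is discontinuous, and we do not know whether a
particular test such as $\tanh$ has a sublinear constant on continuous operators.

\appendix
\section{Proofs}
\label{app:proofs}
We conjugate translations and dilations by a test, which gives flows whose members
cost two steps each. Without quasisymmetry, some of these flows sweep across one
interval while distant points stay confined (Lemmas~\ref{lem:scales}
and~\ref{lem:sweep}). A two-step move can then drive one gap ratio from near $0$ to
near $\infty$ (Lemma~\ref{lem:three}). We compose $d-2$ such moves and match all the
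ratios at once by a topological argument. Lemma~\ref{lem:onto} handles tests that
are not onto.

A test $f$ has \emph{length at most $k$} if $\dist_\Phi(x, fx) \le k$ for all
$x \in X_d$. The \emph{reflection} of $\Phi$ is the family
$\{t \mapsto -g(-t) : g \in \Phi\}$. Its graph is isomorphic to that of $\Phi$ under
$x \mapsto (-x_d,\ldots,-x_1)$, so we may replace $\Phi$ by its reflection in
proving Theorem~\ref{thm:radius}.

\paragraph{Flows.}
Until the end of Lemma~\ref{lem:three}, assume that $\Phi$ is not quasisymmetric and
that all its tests are onto. Each $g \in \Phi$ defines two \emph{flows}
$(h_s)_{s \in \R}$, each with a \emph{crossing time} $\nu$ on intervals:
\begin{align}
  h_s(t) &= g^{-1}(g(t) + s), & \nu(I) &= |g(I)|, \label{eq:transl}\\
  h_s(t) &= g^{-1}(e^s g(t)), & \nu(I) &= \int_{g(I)} \frac{du}{|u|}.
  \label{eq:dil}
\end{align}
We also allow time reversal, which leaves $\nu$ unchanged. Each $h_s$ is an
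increasing homeomorphism of $\R$ of length at most $2$, with inverse $h_{-s}$, and
$h_s(t)$ is jointly continuous. Affine conjugates of flows are flows.

If $h_s(t) \ne t$, the interval between these two points has crossing time $|s|$.
For $\alpha < \beta$ we will use two consequences of the formulas.
\begin{itemize}
\item[(F1)] If $|s| < \nu([\alpha,\beta])$, then $h_s(\alpha) < \beta$ and
$h_s(\beta) > \alpha$.
\item[(F2)] If $\nu([\alpha,\beta]) < \infty$, then the flow fixes no point of
$[\alpha,\beta]$ and moves them all in the same direction. If that direction is to
the right and $s \ge \nu([\alpha,\beta])$, then $h_s(\alpha) \ge \beta$ and
$h_{-s}(\beta) \le \alpha$.
\end{itemize}

\begin{lemma}
\label{lem:scales}
After possibly reflecting $\Phi$, there is for every $n$ a flow whose crossing time
satisfies
\begin{equation}
  \nu_n([2^k, 2^{k+1}]) > n\,\nu_n([0,1]) \qquad (k = 1,\ldots,n).
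  \label{eq:scales}
\end{equation}
\end{lemma}

\begin{proof}
Suppose this fails for both $\Phi$ and its reflection. Condition~\eqref{eq:scales}
becomes stronger as $n$ grows, so it fails for both at a common $n = N$. By affine
conjugation, every crossing time $\nu$ then satisfies, for all $t \in \R$ and
$\ell > 0$,
\begin{equation}
\begin{aligned}
  \min_{1 \le k \le N} \nu([t + 2^k\ell,\, t + 2^{k+1}\ell])
    &\le N\,\nu([t, t+\ell]),\\
  \min_{1 \le k \le N} \nu([t - 2^{k+1}\ell,\, t - 2^k\ell])
    &\le N\,\nu([t-\ell, t]).
\end{aligned}
\label{eq:step}
\end{equation}
The \emph{cells} of a compact interval are its $2^N$ equal subintervals. We claim
that for nondegenerate compact intervals $I, J$ there is $C(I,J) < \infty$ such that
\begin{equation}
  \min\{\nu(I') : I' \text{ a cell of } I\} \le C(I,J)\,\nu(J)
  \qquad \text{for every crossing time } \nu.
  \label{eq:cells}
\end{equation}
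Extend the cells of $I$ to a tiling of $\R$ by equal intervals. The first inequality
in~\eqref{eq:step} replaces an interval by one at least twice as long, multiplying
$\nu$ by at most $N$. Start from $J$ and repeat. After a number of steps depending
only on $I$, $J$ and $N$, we reach an interval that contains a tile. This tile lies
in a finite set independent of $\nu$. From any tile, \eqref{eq:step} lets us move in
either chosen direction by $2^k$ tiles, for some $1 \le k \le N$, again multiplying
$\nu$ by at most $N$. Such moves cannot jump over $2^N$ consecutive tiles. Moving
toward $I$, we therefore land on one of its cells after boundedly many steps. This
proves~\eqref{eq:cells}.

Since $\Phi$ is not quasisymmetric and~\eqref{eq:step} is symmetric under
reflection, we may choose $g_n \in \Phi$ such that $\mu_n(J) := |g_n(J)|$ satisfies
\[
  \mu_n([0,1]) \to 0, \qquad \mu_n([1,2]) = 1.
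\]
Each $\mu_n$ is a crossing time, by~\eqref{eq:transl}. Along a subsequence, one
fixed cell $I_0$ of $[0,1]$ has the least $\mu_n$-mass among the cells of $[0,1]$.
Call this mass $m_n$, so that $m_n \to 0$. Applying~\eqref{eq:cells} with
$I = [0,1]$ gives
\begin{equation}
  \inf_n \mu_n(J)/m_n > 0 \qquad \text{for every fixed nondegenerate } J.
  \label{eq:floor}
\end{equation}
Applying it with $I = [2,3]$ and $J = I_0$ gives, along a further subsequence, a
fixed cell $J_0$ of $[2,3]$ with $\mu_n(J_0) \to 0$.

Subtract a constant from $g_n$ so that it vanishes at the left endpoint of $I_0$.
Let $\nu_n$ be the crossing time of its dilation flow~\eqref{eq:dil}. On $I_0$ we
have $0 \le g_n \le m_n$. Hence every cell $I'$ of $I_0$ satisfies
$\nu_n(I') \ge \mu_n(I')/m_n$, which is bounded away from $0$ by~\eqref{eq:floor}.
On $J_0$ we have $g_n \ge 1$, so $\nu_n(J_0) \le \mu_n(J_0) \to 0$. This
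contradicts~\eqref{eq:cells} for the pair $(I_0, J_0)$.
\end{proof}

From now on we reflect $\Phi$ if necessary so that~\eqref{eq:scales} holds.

\begin{lemma}
\label{lem:sweep}
There exist a closed set $E \subset \R$ that is unbounded above, a component
$U = (a,b)$ of $\R \setminus E$, and flows $h^n$ with linearly rescaled time, such
that the following hold.
\begin{itemize}
\item[\textnormal{(a)}] If $(\alpha,\beta)$ meets $E$, then for all large $n$,
\[
  h^n_s(\alpha) < \beta \quad\text{and}\quad h^n_s(\beta) > \alpha
  \qquad \forall\, s \in [-1,1].
\]
\item[\textnormal{(b)}] If $[\alpha,\beta] \subset U$, then for all large $n$ the
flow $h^n$ moves every point of $[\alpha,\beta]$ to the right, with
$h^n_1(\alpha) \ge \beta$ and $h^n_{-1}(\beta) \le \alpha$.
\item[\textnormal{(c)}] Either $a = -\infty$, or $E$ is also unbounded below.
\end{itemize}
\end{lemma}

\begin{proof}
Take the flows of Lemma~\ref{lem:scales}, and let
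$\tau_n := \nu_n([0,1]) \in (0,\infty)$. Pass to a subsequence along which
$\nu_n(I)/\tau_n$ converges in $[0,\infty]$ for every nondegenerate compact interval
$I$ with rational endpoints. Call such an interval \emph{slow} if the limit is
$\infty$, and \emph{fast} otherwise. There are countably many slow intervals. So we
can choose $T_n \to \infty$ slowly enough that each slow $I$ has
$\nu_n(I) > T_n\tau_n$ for all large $n$. Let $h^n_s$ be the $n$th flow at time
$sT_n\tau_n$.

Let $E$ be the set of points interior to no fast interval. It is closed and disjoint
from $(0,1)$. A compact interval disjoint from $E$ is covered by finitely many fast
intervals, so its crossing time is $O(\tau_n)$. By~\eqref{eq:scales}, $E$ therefore
meets $[2^k, 2^{k+1}]$ for every $k \ge 1$. An open interval that meets $E$ contains
a slow interval, so (F1) gives (a).

If $E$ is bounded below, take $U := (-\infty, \min E)$. Otherwise take the component
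containing $(0,1)$. This gives (c). Fix $u \in U$. For large $n$ the flow does not
fix $u$, by (F2), and we orient time so that $u$ moves to the right. Any
$[\alpha,\beta] \subset U$ lies in a compact subinterval of $U$ containing $u$. That
subinterval has crossing time $O(\tau_n)$, which is eventually less than
$T_n\tau_n$. Now (F2) gives (b).
\end{proof}

Call a set $\mathcal{G}$ of increasing homeomorphisms of $\R$ \emph{right-bounded}
if
\[
  \sup_{w \in \mathcal{G}} \max\{w(t), w^{-1}(t)\} < \infty
  \qquad \forall\, t \in \R.
\]
The bound on inverses implies that $\inf_{w \in \mathcal{G}} w(t) \to \infty$ as
$t \to \infty$. Finite unions, finite products and affine conjugates of
right-bounded sets are right-bounded.

The set $\{h^n_s : n \ge 1,\ |s| \le 1\}$ is right-bounded. Indeed, it is closed
under inverses, (a) bounds $h^n_s(t)$ from above for all large $n$, and continuity in
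$s$ handles the remaining $n$. If $a$ is finite, the same argument and (c) bound
$h^n_s(t)$ from below for each $t$. Since $b \in E$, properties (a) and (b) also
give, uniformly on compact subsets of $U$,
\begin{equation}
  h^n_1 \to b, \qquad\text{and}\qquad h^n_{-1} \to -\infty \ \text{ if } a = -\infty.
  \label{eq:limits}
\end{equation}
For an interval $W = A(U)$ with $A \in \Aff$, write
$h^{n,W}_s := A \circ h^n_s \circ A^{-1}$, taking $A$ to be a translation if
$a = -\infty$. These flows have the same properties, with $W$ and $A(E)$ in place of
$U$ and $E$. In particular, (a) applies across each finite endpoint of $W$.

For compact intervals, possibly single points, write $J < J'$ if
$\max J < \min J'$. A \emph{compact family} is a family $(w_\theta)$ of increasing
homeomorphisms of $\R$, jointly continuous in $(\theta,t)$, with $\theta$ in a
compact space.

\begin{lemma}
\label{lem:three}
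Let $J_1 < J_2$ be compact intervals. There is $r_0 > \max J_2$ with the following
property. For every compact interval $J_3 \subset [r_0,\infty)$, there are compact
families $(\gamma^n_s)_{s \in [-1,1]}$, $n \ge 1$, of maps of length at most $2$,
such that:
\begin{itemize}
\item[\textnormal{(i)}] the set of all $\gamma^n_s$ is right-bounded, and
$\gamma^n_0$ is the identity;
\item[\textnormal{(ii)}] there are $\iota \in \{1,2\}$ and compact intervals
$J_1' < J_2'$ with $\gamma^n_s(J_\iota) \subset J_1'$ and
$\gamma^n_s(J_3) \subset J_2'$ for all $n$ and $s$;
\item[\textnormal{(iii)}] for every compact family $(w_\theta)$, as $n \to \infty$,
\[
  \frac{w_\theta\gamma^n_s(q) - w_\theta\gamma^n_s(p)}
       {w_\theta\gamma^n_s(r) - w_\theta\gamma^n_s(q)}
  \longrightarrow
  \begin{cases} 0, & s = -1,\\ \infty, & s = 1, \end{cases}
\]
uniformly in $\theta$ and in $(p,q,r) \in J_1 \times J_2 \times J_3$.
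\end{itemize}
\end{lemma}

\begin{proof}
We use three consequences of compactness for a family $(w_\theta)$. It is uniformly
bounded and equicontinuous on compact sets. It keeps any two disjoint compact
intervals a uniformly positive distance apart. Finally, $w_\theta(t) \to -\infty$
uniformly in $\theta$ as $t \to -\infty$.

Choose $c_1, c_2$ with $\max J_1 < c_1 < \min J_2$ and $c_2 > \max J_2$. We discard
finitely many $n$ when needed. In both cases below, $\gamma^n$ is formed from two
conjugates of $h^n$ joined at the identity, so (i) and the length bound hold.

\emph{Case 1: $a = -\infty$.} Put
\[
  \gamma^n_s := h^{n,(-\infty,c_2)}_{-s} \quad (s \le 0), \qquad
  \gamma^n_s := h^{n,(-\infty,c_1)}_{-s} \quad (s \ge 0).
\]
For $s \le 0$ the points of $J_2$ move to the right, by (b). For $s \ge 0$ they stay
above $c_1 - 1$, by (a). Together with (i), this confines all the sets
$\gamma^n_s(J_2)$ to one compact interval $J_1'$. By (i), choose $r_0 > \max J_2$
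with $\gamma^n_s(r_0) \ge \max J_1' + 1$ for all $n$ and $s$. For any compact
$J_3 \subset [r_0,\infty)$, the sets $\gamma^n_s(J_3)$ then lie in a compact interval
$J_2' > J_1'$. This is (ii) with $\iota = 2$.

The denominator in (iii) is therefore bounded above and bounded away from $0$.
By~\eqref{eq:limits}, $\gamma^n_{-1} \to c_2$ uniformly on $J_1 \cup J_2$, so the
numerator tends to $0$ at $s = -1$. Also $\gamma^n_1 \to -\infty$ uniformly on $J_1$,
so the numerator tends to $\infty$ at $s = 1$.

\emph{Case 2: $a$ is finite.} Choose $c_0 < \min J_1$, and put
\[
  \gamma^n_s := h^{n,(c_0,c_2)}_{-s} \qquad (s \le 0).
\]
These maps form a right-bounded set. Choose $r_0 \ge c_2 + 2$ with
$\gamma^n_s(r_0) \ge c_2 + 2$ for all $n$ and all $s \le 0$. Given a compact
$J_3 \subset [r_0,\infty)$, choose $c_3 > \max J_3$, and put
\[
  \gamma^n_s := h^{n,(c_1,c_3)}_{s} \qquad (s \ge 0).
\]
Since $a$ is finite, the images of $J_1$, $J_2$ and $J_3$ are bounded uniformly in
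$n$ and $s$. The image of $J_1$ stays below $c_2 + 1$: apply (a) across $c_2$ when
$s \le 0$, and across $c_1$ when $s \ge 0$. The image of $J_3$ stays in
$[c_2 + 2,\infty)$: use the choice of $r_0$ when $s \le 0$, and (b) when $s \ge 0$.
This is (ii) with $\iota = 1$.

By~\eqref{eq:limits}, $\gamma^n_{-1} \to c_2$ uniformly on $J_1 \cup J_2$. So at
$s = -1$ the numerator in (iii) tends to $0$, while the denominator stays away from
$0$. Likewise $\gamma^n_1 \to c_3 > c_2 + 2$ uniformly on $J_2 \cup J_3$. So at
$s = 1$ the denominator tends to $0$, while the numerator stays away from $0$.
\end{proof}

\begin{lemma}
\label{lem:onto}
Let $\Phi$ be a test family containing a test that is not onto. Then there is a test
family $\Psi$ that is not quasisymmetric and whose members are onto and have length
at most $8$ with respect to $\Phi$.
\end{lemma}

\begin{proof}
After reflection and affine normalization, some $\varphi \in \Phi$ has range
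$(0,\infty)$ or $(0,1)$. In the first case put $\psi := \varphi$. In the second put
\[
  \psi(t) := \varphi^{-1}\bigl((1 + \varphi(t))/2\bigr) - \varphi^{-1}(1/2).
\]
In both cases $\psi$ is a test with range $(0,\infty)$ and length at most $2$.

For $\lambda \ge 1$, the map $f_\lambda(t) := \psi^{-1}(\lambda\psi(t))$ is an onto
test. Since $\psi \circ f_\lambda = \lambda\psi$, it has length at most $4$
by~\eqref{eq:absorb}. As $f_\lambda(-t) \ge -t$, for $t > 0$ we have
\[
  \frac{f_\lambda(t) - f_\lambda(0)}{f_\lambda(0) - f_\lambda(-t)}
  \ge \frac{f_\lambda(t) - f_\lambda(0)}{f_\lambda(0) + t}.
\]
So any quasisymmetry constant for $f_\lambda$ is at least
$M_\lambda := \limsup_{t \to \infty} f_\lambda(t)/t$. If
$\sup_\lambda M_\lambda = \infty$, take $\Psi := \bigcup_\lambda [f_\lambda]$.

Otherwise $M_2 < \infty$. The test
$\tilde\psi(t) := \psi^{-1}(\psi(t) + 1) - \psi^{-1}(1)$ has range $(0,\infty)$ and
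length at most $4$. For large $t$,
\[
  t \le \psi^{-1}(\psi(t) + 1) \le f_2(t) \le (M_2 + 1)\,t.
\]
Hence there is $C$ with $t/C \le \tilde\psi(t) \le Ct$ for all large $t$. Define
$\tilde f_\lambda$ from $\tilde\psi$ as above. It is onto, has length at most $8$,
and satisfies $\tilde f_\lambda(t) \ge t$. For large $t$,
\[
  C\tilde f_\lambda(t) \ge \tilde\psi(\tilde f_\lambda(t))
  = \lambda\tilde\psi(t) \ge \lambda t/C.
\]
So any quasisymmetry constant for $\tilde f_\lambda$ is at least $\lambda/C^2$. Take
$\Psi := \bigcup_\lambda [\tilde f_\lambda]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
Suppose first that every test in $\Phi$ is onto. For $j = 2,\ldots,d$ we construct a
coordinate $x^*_j$, an index $i_j < j$, a right-bounded set $\mathcal{G}_j$
containing the identity, and compact intervals $J^j_1 < J^j_2$, such that
\begin{equation}
  w(x^*_{i_j}) \in J^j_1, \qquad w(x^*_j) \in J^j_2
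  \qquad \forall\, w \in \mathcal{G}_j.
  \label{eq:windows}
\end{equation}
Start with $x^*_1 = 0$, $x^*_2 = 1$, $i_2 = 1$, $\mathcal{G}_2 = \{\mathrm{id}\}$,
$J^2_1 = \{0\}$ and $J^2_2 = \{1\}$.

For $j \ge 3$, let $r_0$ be given by Lemma~\ref{lem:three} for
$J^{j-1}_1 < J^{j-1}_2$. Since $\mathcal{G}_{j-1}$ is right-bounded, we can choose
$x^*_j > x^*_{j-1}$ so large that $\{w(x^*_j) : w \in \mathcal{G}_{j-1}\}$ lies in a
compact interval $J_3 \subset [r_0,\infty)$. The lemma supplies maps
$\gamma^{j,n}_s$. Put
\[
  \mathcal{G}_j := \{\gamma^{j,n}_s \circ w :
  n \ge 1,\ |s| \le 1,\ w \in \mathcal{G}_{j-1}\}.
\]
Let $J^j_1, J^j_2$ be the intervals in part (ii) of the lemma. Set $i_j := i_{j-1}$
if $\iota = 1$, and $i_j := j-1$ if $\iota = 2$. Then~\eqref{eq:windows} holds at
stage $j$. This completes the construction of $x^*$.

For $z \in X_d$ and $3 \le j \le d$, define
\[
  \Delta_j(z) := \frac{z_{j-1} - z_{i_{j-1}}}{z_j - z_{j-1}} \in (0,\infty).
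\]
The value $\Delta_j(z)$ determines $z_j$ from the earlier coordinates. Hence
$\Delta_3(z),\ldots,\Delta_d(z)$ determine $z$ up to $\Aff$.

Now let $y \in X_d$. For $s = (s_3,\ldots,s_d) \in [-1,1]^{d-2}$, consider
\[
  w_s := \gamma^{d,n_d}_{s_d} \circ \cdots \circ \gamma^{3,n_3}_{s_3}.
\]
We choose $n_d, n_{d-1},\ldots,n_3$ in this order. Once $n_{j+1},\ldots,n_d$ are
fixed, the product of the factors with index greater than $j$ is a compact family.
The product of the factors with index less than $j$ lies in $\mathcal{G}_{j-1}$,
however $n_3,\ldots,n_{j-1}$ are chosen. It therefore sends $x^*_{i_{j-1}}$,
$x^*_{j-1}$ and $x^*_j$ into the three intervals used at stage $j$. By
Lemma~\ref{lem:three}(iii), a large enough $n_j$ ensures that
\[
  \Delta_j(w_s x^*) < \Delta_j(y) \ \text{ if } s_j = -1, \qquad
  \Delta_j(w_s x^*) > \Delta_j(y) \ \text{ if } s_j = 1,
\]
for all values of the other $s_i$ and of $n_3,\ldots,n_{j-1}$.

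The Poincar\'e--Miranda theorem~\citep[see][]{Kulpa1997} states that a continuous
map $F : [-1,1]^m \to \R^m$ has a zero if each $F_j$ is nonpositive on the face
$s_j = -1$ and nonnegative on the face $s_j = 1$. Apply it to
$F_j(s) := \Delta_j(w_s x^*) - \Delta_j(y)$. We obtain $s$ and $A \in \Aff$ with
$y = A w_s x^*$. Each of the $d-2$ factors of $w_s$ has length at most $2$,
so~\eqref{eq:absorb} gives $\dist_\Phi(x^*, y) \le 2(d-2)$.

If some test in $\Phi$ is not onto, apply the case just proved to the family $\Psi$
of Lemma~\ref{lem:onto}. Since $\dist_\Phi \le 8\dist_\Psi$, the bound $16(d-2)$
follows.
\end{proof}

\end{document}
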